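# Linear functional regression under fixed design: exact conditions for consistency

Claude

*Autonomous unpublished manuscript*

**Summary**

The linear model with functional response is studied for an arbitrary triangular array of fixed functional inputs. We determine the designs for which some estimator converges in operator norm at every compact operator. One necessary and sufficient condition is given for convergence in probability, under independent errors of bounded variance. Another is given for complete convergence, under a Bernstein moment assumption with known constants. Linear estimators suffice for the first purpose. For the second they need a strictly stronger condition, which is also identified. If the design functions are uniformly bounded in norm, a known variance bound can replace the Bernstein assumption.

*Some key words:* Baire category; Complete convergence; Fixed design; Functional regression; Linear operators; Median of means.

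## 1. Introduction

### 1.1 Consistency under fixed design: some background

In many experiments a chosen curve is fed into a system and a noisy curve is recorded. When the system is linear, a first question is whether the inputs carry enough information to recover it.

For least squares in finite dimension the answer is classical; see Wu (1980) and Lai, Robbins and Wei (1979). Li (1984) considers a scalar response and a single sequence of inputs in $\ell^2$, and characterizes the bounded linear functionals of the parameter that can be consistently estimated.

The closest precedent for our work is Theorem 1 of Cuevas, Febrero and Fraiman (2001), hereafter CFF. They estimate the whole operator from a triangular array whose $n$-th row is split into $d_n\to\infty$ blocks, the smallest of size $k_n$. They assume:

**(D1)** The spans of the block averages increase with $n$ and have dense union.

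**(D2)** The eigenvalues of the Gram matrix of the block averages are at least $a_0>0$.

With Bernstein-type errors and $k_n/(d_n\log d_n)\to\infty$, their theorem asserts complete convergence of the operator that interpolates the block averages. For equal blocks this requires $k_n/\sqrt n\to\infty$. For unequal blocks a further hypothesis is needed (see Remark 4).

Later work has mostly addressed random inputs or convergence rates. Hörmann and Kidziński (2015) prove weak consistency in operator norm for a principal components estimator with stationary inputs. Mollenhauer, Mücke and Sullivan (2022) obtain rates under source conditions, and Chen and Sanz-Alonso (2026) find minimax rates for operators between Sobolev spaces.

There is also a deterministic counterpart. The convergence of given projection methods, and the stability of generalized sampling, are governed by angles between subspaces; see Kindermann (2015) and Adcock, Hansen and Poon (2013). Our conditions can be viewed as statistical relatives of those.

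### 1.2 The aim of this paper

We drop the block structure and replace the sufficient conditions of CFF by exact ones. Three conditions on the design, (L) $\Rightarrow$ (S) $\Rightarrow$ (W), are defined in Section 2. With independent errors, and consistency required at every compact operator, we prove the following.

- Under bounded variances, a weakly consistent estimator exists if and only if (W) holds. It can be taken linear (Theorem 1).
- Under the Bernstein assumption with known constants, a completely consistent estimator exists if and only if (S) holds (Theorem 2, the main result).
- Under the same assumption, a completely consistent *linear* estimator exists if and only if (L) holds. The constants need not then be known (Theorem 3).
- For bounded designs and errors with only two moments, the exact condition for complete consistency is (S) when a variance bound is known, and (L) when it is not (Theorem 4).

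We know of no earlier characterization of this kind for infinite-dimensional triangular arrays, even with scalar response.

Section 5 deals with particular designs. Under (D1) and (D2), no relation between $k_n$ and $d_n$ is needed. For our estimators $k_n\to\infty$ gives weak consistency and, with Bernstein errors, $k_n/\log n\to\infty$ gives complete consistency. We also exhibit a design for which complete consistency is attainable, but not by any linear estimator.

## 2. The setup. Basic assumptions

### 2.1 The model and the errors

Let $H$ and $G$ be the real $L^2$ spaces of two intervals. The proofs apply equally to $G=\mathbb R$. We observe

$$Y_{in}=Tx_{in}+e_{in},\qquad 1\le i\le n, \tag{1}$$

where the $x_{in}\in H$ are known and $T:H\to G$ is compact. The subscript $n$ is often dropped. We write $\|T\|$ for the operator norm, $\|T\|_2$ for the Hilbert–Schmidt norm (the $L^2$ norm of the kernel), and $|\cdot|$ for the Euclidean norm. For $\sigma,A>0$ we consider two assumptions.

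**(E0)** In each row the errors are independent and centred, with $E\|e_{in}\|^2\le\sigma^2$.

**(E1)** In addition, $E\|e_{in}\|^p\le \frac{p!}{2}\sigma^2A^{p-2}$ for all integers $p\ge2$.

An *estimator* is a sequence $\hat T_n$ of measurable operator-valued functions of $(Y_{1n},\dots,Y_{nn})$. It may depend on the whole design. It is *linear* if $\hat T_nx=\sum_i\langle z_{in},x\rangle Y_{in}$ with non-random $z_{in}\in H$.

The estimator is *weakly consistent* at $T$ if $P\{\|\hat T_n-T\|>\eta\}\to0$ for all $\eta>0$. It is *completely consistent* at $T$ if these probabilities are summable for all $\eta>0$. By the Borel–Cantelli lemmas, this is the same as almost sure convergence under every joint distribution of the rows.

For the negative results we use identically distributed errors of two kinds, with a law not depending on $n$.

- *Laplace errors* are $e_{in}=\xi_{in}g$, where $g\in G$ is a unit vector and $\xi_{in}$ has density $(2s)^{-1}e^{-|t|/s}$. They satisfy (E1) when $s\le\min(\sigma/2,A)$.
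- *Gaussian errors* have any non-zero centred Gaussian law on $G$. In this case $g$ denotes a unit eigenvector of the covariance operator, with eigenvalue $s^2>0$.

For $\theta\in H$ let $T_\theta x=\langle\theta,x\rangle g$, and let $P_\theta$ denote probability when $T=T_\theta$.

### 2.2 The design

Let $\rho$ be Huber's function: $\rho(t)=t^2$ for $|t|\le1$, and $\rho(t)=2|t|-1$ otherwise. For a unit vector $u\in H$ and $0<\delta<1$ define

$$I_n(u,\delta)=\inf_{\|v-u\|\le\delta}\ \sum_{i=1}^n\rho(\langle x_{in},v\rangle).$$

This is the information about the direction $u$ that survives a perturbation of size $\delta$. Below, $u$ ranges over unit vectors and $\delta$ over $(0,1)$.

**(W)** There is a $\delta$ such that $I_n(u,\delta)\to\infty$ for every $u$.

**(S)** For every $c>0$ there is a $\delta$ such that $\sum_n e^{-cI_n(u,\delta)}<\infty$ for every $u$.

**(L)** There is a $\delta$ such that $\sum_n e^{-cI_n(u,\delta)}<\infty$ for every $c>0$ and every $u$.

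It is essential that $\delta$ does not depend on $u$.

The function $\rho$ is convex, so $\rho(rt)\le r\rho(t)$ for $0\le r\le1$. It satisfies $\min(t^2,|t|)\le\rho(t)\le\min(t^2,2|t|)$. Since $\rho(\sqrt t)$ is concave, it is subadditive, and so $\sum_i\rho(y_i)\ge\rho(|y|)$.

Define $J_n(u,\delta)$ like $I_n(u,\delta)$, with $t^2$ in place of $\rho(t)$. Then

$$\rho\big(\sqrt{J_n}\big)\le I_n\le J_n. \tag{2}$$

The design is *bounded* if $\|x_{in}\|\le M$ for all $i,n$ and some $M\ge1$. In that case $|\langle x_{in},v\rangle|\le2M$ in the infimum, so

$$J_n\le 2M I_n, \tag{3}$$

and all three conditions can be written with $J_n$.

Fix an orthonormal basis $\{\varphi_j\}$ of $H$. Let $\Pi_m$ be the projection onto $F_m=\operatorname{span}(\varphi_1,\dots,\varphi_m)$. By compactness, $\tau_m:=\|T-T\Pi_m\|\to0$. Also $\|T-T\Pi_m\|_2\to0$ if $T$ is Hilbert–Schmidt. Put

$$I_{n,m}(\delta)=\inf\{I_n(u,\delta):u\in F_m,\ \|u\|=1\}.$$

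If $u_1,\dots,u_q$ is a $\delta/2$-net of the unit sphere of $F_m$, then $I_{n,m}(\delta/2)\ge\min_kI_n(u_k,\delta)$. Hence each condition implies, with $\delta$ halved, the same statement for $I_{n,m}(\delta)$ and every $m$. We call this its *uniform version*.

We shall also use a *diagonal choice*. If $a_{nm}\ge0$ and $\sum_na_{nm}<\infty$ for each $m$, then $\sum_na_{n,m_n}<\infty$ for some $m_n\to\infty$. Indeed, take strictly increasing $N_m$ with $\sum_{n\ge N_m}a_{nm}\le2^{-m}$, and set $m_n=m$ for $N_m\le n<N_{m+1}$ (and $m_n=1$ for $n<N_1$).

## 3. A linear estimator: weak consistency

We describe the estimator for generic data $y_k=Tw_k+\epsilon_k$, $k=1,\dots,q$, because it will be used twice. Put $\Phi v=(\langle w_k,v\rangle)_{k\le q}$. For $\lambda>0$ let

$$\Sigma=\Phi\Phi^*+\lambda\,\mathrm{Id},\qquad \Gamma=\Phi^*\Sigma^{-1}\Phi.$$

Suppose that

$$\langle\Gamma u,u\rangle\ge\delta^2\|u\|^2\quad\text{for all }u\in F_m. \tag{4}$$

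Then we can define $B=(\Pi_m\Gamma|_{F_m})^{-1}\Pi_m$, $Z=\Sigma^{-1}\Phi B$ and

$$\hat Tx=\sum_k(Zx)_k\,y_k. \tag{5}$$

This is generalized least squares on $F_m$, with the Gram matrix plus $\lambda\,\mathrm{Id}$ as working covariance.

**Lemma 1.-** *(a) Condition (4) holds if $|\Phi v|^2\ge\lambda\delta^2$ for every $v$ within distance $\delta$ of a unit vector of $F_m$.*

*(b) Under (4), $\|Z\|\le1/(\delta\sqrt\lambda)$ and*

$$\hat T-T=(T-T\Pi_m)R+\mathcal E, \tag{6}$$

*where $R$ is non-random, $\|R\|\le2/\delta$, and $\mathcal Ex=\sum_k(Zx)_k\epsilon_k$.*

*Proof:* (a) For a unit vector $u\in F_m$ put $a=\Sigma^{-1}\Phi u$ and $v=u-\Phi^*a$. Then $\Phi v=\lambda a$, so

$$\langle\Gamma u,u\rangle=\langle\Sigma a,a\rangle=\|u-v\|^2+\lambda^{-1}|\Phi v|^2.$$

One of the last two terms is at least $\delta^2$.

(b) We have $\Pi_m\Phi^*Z=\Pi_m\Gamma B=\Pi_m$ and

$$\|\Phi^*Zx\|^2+\lambda|Zx|^2=\langle\Gamma Bx,Bx\rangle=\langle x,Bx\rangle\le\|x\|^2/\delta^2.$$

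Let $R=\Phi^*Z-\mathrm{Id}$. Then $\|R\|\le2/\delta$, $\Pi_mR=0$ and $\hat T-T=TR+\mathcal E$, which gives (6). ∎

The converse rests on a change of measure. Let $Q_t$ be the law of $e_{in}+tg$. The Kullback–Leibler divergence $\mathrm{KL}(Q_t,Q_0)$ equals $|t|/s-1+e^{-|t|/s}$ for Laplace errors and $t^2/(2s^2)$ for Gaussian errors. Put $(\psi,D_n)=(\rho,I_n)$ in the first case and $(\psi,D_n)=(t^2,J_n)$ in the second. In both cases $\mathrm{KL}(Q_t,Q_0)\le\kappa\psi(t)$ for some constant $\kappa$.

For any event $\Omega$, data processing gives $\mathrm{KL}(P,P')\ge P(\Omega)\log(1/P'(\Omega))-\log2$. Consequently, if $\Omega$ depends on the $n$-th row and $0<r\le1$,

$$P_{\theta+rv}(\Omega)\ge\tfrac12\quad\Longrightarrow\quad P_\theta(\Omega)\ge\tfrac14\exp\Big(-2\kappa r\sum_i\psi(\langle x_{in},v\rangle)\Big). \tag{7}$$

The next lemma does for arbitrary estimators what the Banach–Steinhaus theorem does for linear ones, and it adapts the category proof of that theorem. Topological criteria for the existence of consistent estimators go back to Le Cam and Schwartz (1960).

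**Lemma 2.-** *Let the errors be Laplace or Gaussian. Suppose that $\hat T_n$ is weakly consistent at $T_\theta$ for all $\theta$ in a non-meagre set $C\subset H$. Then for every small enough $r>0$ there exist $\delta$ and $n_0$ with the following property. For each unit vector $u$ there is a $\theta\in C$ such that, for all $n\ge n_0$,*

$$P_{\theta+rv}\{\|\hat T_n-T_\theta\|>r/4\}\ge\tfrac12\quad\text{whenever }\|v-u\|\le\delta, \tag{8}$$

$$P_\theta\{\|\hat T_n-T_\theta\|>r/4\}\ge\tfrac14e^{-2\kappa rD_n(u,\delta)}. \tag{9}$$

*Proof:* Let $O$ be the union of those members of a countable base of $H$ that meet $C$ in a meagre set. Then $C\cap\overline O$ is meagre, so some open ball $B(\theta^*,3r_0)$ is disjoint from $\overline O$. The set $C$ is non-meagre in every non-empty open subset of this ball. In particular, it is dense there.

Fix $0<r\le\min(1,r_0)$ and define

$$\Theta_N=\big\{\theta:\ \|\theta-\theta^*\|\le r_0,\ \ P_\theta\{\|\hat T_n-T_\theta\|\le r/4\}\ge\tfrac12\ \text{ for all }n\ge N\big\}.$$

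These sets are closed. Indeed, by Pinsker's inequality the law of the $n$-th row is continuous in $\theta$ for total variation. So a limit $\theta$ of points of $\Theta_N$ satisfies $P_\theta\{\|\hat T_n-T_\theta\|\le r/4+\eta\}\ge\frac12$ for all $n\ge N$ and $\eta>0$, and we can let $\eta\downarrow0$.

The union of the $\Theta_N$ contains the non-meagre set $C\cap B(\theta^*,r_0)$. Hence some $\Theta_{n_0}$ contains a closed ball with centre $\theta_0$ and radius $2r\delta$, where we may take $\delta\le1/4$.

Given $u$, the point $\theta_0-ru$ lies in $B(\theta^*,3r_0)$. Choose $\theta\in C$ with $\|\theta+ru-\theta_0\|\le r\delta$. If $\|v-u\|\le\delta$, then $\theta+rv\in\Theta_{n_0}$ and $\|T_{\theta+rv}-T_\theta\|\ge3r/4$. This proves (8). Applying (7) and optimizing over $v$ gives (9). ∎

Under (W), take $\delta$ from its uniform version. Let $m_n$ be the largest $m\le n$ for which (4) holds with $w_i=x_{in}$ and $\lambda=m^2$. Let $\hat T_n$ be the corresponding operator (5), with $y_i=Y_{in}$, or $0$ if there is no such $m$.

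**Theorem 1.-** *(a) Assume (W) and (E0). Then $m_n\to\infty$ and, for every compact $T$ and all large $n$,*

$$\big(E\|\hat T_n-T\|^2\big)^{1/2}\le\frac1\delta\Big(2\|T-T\Pi_{m_n}\|+\frac{\sigma}{\sqrt{m_n}}\Big)\longrightarrow0.$$

*For Hilbert–Schmidt $T$ the same holds with $\|\cdot\|_2$ on both sides.*

*(b) If (W) fails and the errors are Laplace or Gaussian, any estimator is weakly consistent at $T_\theta$ only for a meagre set of $\theta\in H$.*

*Proof:* (a) For fixed $m$, eventually $I_{n,m}(\delta)\ge m^2\delta^2$. Then (4) holds by Lemma 1(a), since $\rho(t)\le t^2$. Thus $m_n\to\infty$. With $m=m_n$, we have $Z=Z\Pi_m$, and the errors are uncorrelated, so

$$E\|\mathcal E\|_2^2\le\sigma^2\sum_{j\le m}|Z\varphi_j|^2\le\frac{\sigma^2}{\delta^2m}.$$

Both bounds now follow from (6).

(b) If the set were non-meagre, (9) would give a $\delta$ with $D_n(u,\delta)\to\infty$ for all $u$. By (2), this is (W). ∎

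## 4. Strong consistency

### 4.1 Two auxiliary results

We first condense the sample into a few accurate artificial observations. Obtaining linear weights by convex duality is a familiar device in optimal recovery; see Donoho (1994).

**Lemma 3.-** *Let $\gamma=I_{n,m}(\delta)>0$ and let $u\in F_m$ be a unit vector. There is an $a\in\mathbb R^n$ such that $w_u=\sum_ia_ix_{in}$ satisfies*

$$\Pi_mw_u=u,\qquad\|w_u\|\le1/\delta,\qquad|a|^2\le1/\gamma,\qquad\max_i|a_i|\le2/\gamma.$$

*Proof:* Write $Xv=(\langle x_{in},v\rangle)_{i\le n}$. Let $N$ be the norm on $\mathbb R^n$ with unit ball $K=\{y:\sum_i\rho(y_i)\le\gamma\}$. On $H\times\mathbb R^n$ put $p(h,y)=\max(\|h\|/\delta,N(y))$. We claim that

$$\|f\|\le p(f-v,Xv)\qquad(f\in F_m,\ v\in H).$$

By homogeneity, assume $\|f\|=1$. If the right side were less than $1$, we would have $\|f-v\|<\delta$ and $\sum_i\rho(\langle x_{in},v\rangle)\le N(Xv)\gamma<\gamma$. This contradicts the definition of $\gamma$.

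Therefore $\ell(f-v,Xv)=\langle u,f\rangle$ is a well-defined linear functional on a subspace of $H\times\mathbb R^n$, with $|\ell|\le p$. By the Hahn–Banach theorem it has an extension $\ell(h,y)=\langle w_u,h\rangle+a\cdot y$ with the same bound.

Taking $f=0$ gives $w_u=X^*a$. Taking $v=0$ gives $\Pi_mw_u=u$. The bound $|\ell|\le p$ gives $\|w_u\|\le1/\delta$, and $a\cdot y\le1$ on $K$. Finally, $K$ contains the Euclidean ball of radius $\sqrt\gamma$ and the $\ell^1$ ball of radius $\gamma/2$, which yields the bounds on $a$. ∎

With these weights we form

$$y_u=\sum_ia_iY_{in}=Tw_u+\epsilon_u,\qquad\epsilon_u=\sum_ia_ie_{in}. \tag{10}$$

We use the following inequality of Yurinskii (1976). If $\xi_i$ are independent centred elements of a separable Hilbert space, with $E\|\xi_i\|^p\le\frac{p!}2b_i^2h^{p-2}$ for all integers $p\ge2$, then

$$P\Big\{\Big\|\sum_i\xi_i\Big\|>\eta\Big\}\le2\exp\Big(-\frac{\eta^2}{2\sum_ib_i^2+3.24\,h\eta}\Big).$$

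Under (E1) we can take $b_i=\sigma|a_i|$ and $h=2A/\gamma$, and obtain

$$P\{\|\epsilon_u\|>\eta\}\le2\exp\Big(-\frac{\eta^2I_{n,m}(\delta)}{2\sigma^2+7A\eta}\Big). \tag{11}$$

Next we fit an operator to such observations, with constants that do not depend on $m$. Let $U_m$ be a finite $1/4$-net of the unit sphere of $F_m$, consisting of $q_m$ unit vectors. By the median of $k$ numbers we mean the $(\lfloor k/2\rfloor+1)$-th smallest.

**Lemma 4.-** *For each $u\in U_m$ let a finite non-empty family of statistics $y_{ul}=Tw_{ul}+\epsilon_{ul}$ be given. Assume that the $w_{ul}$ are known and non-random, with $\|\Pi_mw_{ul}-u\|\le1/4$ and $\|w_{ul}\|\le2/\delta$. Then there is a measurable function $\tilde T$ of these statistics such that*

$$\|\tilde T-T\|\le9\tau_m/\delta+4\max_u\operatorname{med}_l\|\epsilon_{ul}\|+2/n.$$

*Proof:* For operators $V=V\Pi_m$ let $\Delta(V)=\max_u\operatorname{med}_l\|y_{ul}-Vw_{ul}\|$. Fix a dense sequence of such operators. Let $\tilde T$ be its first term with $\Delta(\tilde T)\le\inf\Delta+1/n$. Observe that

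$$\Delta(T\Pi_m)\le\Delta_0:=2\tau_m/\delta+\max_u\operatorname{med}_l\|\epsilon_{ul}\|.$$

Put $D=\tilde T-T\Pi_m$, so that $D=D\Pi_m$. Two strict majorities intersect, so for each $u$ there is an $l$ with $\|Dw_{ul}\|\le2\Delta_0+1/n$. Every unit vector of $F_m$ is within $1/2$ of one of the corresponding vectors $\Pi_mw_{ul}$. Hence $\|D\|\le2\Delta_0+1/n+\|D\|/2$. The result follows from $\|\tilde T-T\|\le\|D\|+\tau_m$. ∎

### 4.2 The main result

**Theorem 2.-** *Consider model (1) with an arbitrary design, and fix $\sigma,A>0$. The following are equivalent.*

*(i) Condition (S) holds.*

*(ii) Some estimator, depending on the design, $\sigma$ and $A$, is completely consistent at every compact $T$ for all errors satisfying (E1).*

*If (S) fails and the errors are Laplace, any estimator is completely consistent at $T_\theta$ only for a meagre set of $\theta\in H$.*

*Proof:* Assume (S). We proceed in two steps.

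*Step 1.* For every $\eta>0$ there is a $c>0$ with the following property. For all $n,m,\delta$ there is a statistic $\tilde T$ such that, for all compact $T$ and all admissible errors,

$$P\{\|\tilde T-T\|>9\tau_m/\delta+4\eta+2/n\}\le2q_me^{-cI_{n,m}(\delta)}. \tag{12}$$

If $I_{n,m}(\delta)=0$, take $\tilde T=0$. Otherwise apply Lemma 4 with the single observation (10) for each $u\in U_m$. Then (11) gives (12) with $c=\eta^2/(2\sigma^2+7A\eta)$.

*Step 2.* Fix an integer $j\ge1$. Take $\eta=1/(5j)$, the corresponding $c$, and a $\delta$ given for this $c$ by the uniform version of (S). A diagonal choice provides $m_n\to\infty$ for which the right side of (12) is summable. Call the resulting estimator $\tilde T_n^{(j)}$. Since $\delta$ is fixed and $\tau_{m_n}\to0$,

$$\sum_nP\{\|\tilde T_n^{(j)}-T\|>1/j\}<\infty\quad\text{for every compact }T. \tag{13}$$

We combine these estimators by a rule in the style of Lepskii (1990). Let $j_n$ be the largest $j\le n$ such that

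$$\|\tilde T_n^{(j)}-\tilde T_n^{(l)}\|\le2/l\quad\text{for all }l\le j,$$

and put $\hat T_n=\tilde T_n^{(j_n)}$. The value $j=1$ always qualifies.

Let $n\ge k$, and suppose that $\|\tilde T_n^{(l)}-T\|\le1/l$ for all $l\le k$. Then $j=k$ qualifies, so $j_n\ge k$ and $\|\hat T_n-T\|\le2/k+1/k$. Therefore

$$P\{\|\hat T_n-T\|>3/k\}\le\sum_{l\le k}P\{\|\tilde T_n^{(l)}-T\|>1/l\}.$$

By (13) this is summable in $n$ for each $k$, which proves (ii).

Conversely, suppose that with Laplace errors some estimator is completely consistent at $T_\theta$ for all $\theta$ in a non-meagre set $C$. Given $c>0$, apply Lemma 2 with $r$ so small that $2\kappa r\le c$. For the resulting $\delta$, (9) shows that $\sum_ne^{-cI_n(u,\delta)}<\infty$ for every $u$. Thus (S) holds, which proves the last assertion. It also proves that (ii) implies (i), because Laplace errors with small $s$ satisfy (E1) and $H$ is non-meagre. ∎

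**Remark 1.-** For the class of Gaussian errors satisfying (E0) with known $\sigma$, the exact condition is (S) with $J_n$ in place of $I_n$. Necessity follows from (9). For sufficiency, replace $\rho(t)$ by $t^2$ in Lemma 3, which loses only the bound on $\max_i|a_i|$. Then replace (11) by the Gaussian bound $P\{\|\epsilon_u\|>\eta\}\le2\exp(-\gamma\eta^2/(4\sigma^2))$.

### 4.3 What linear estimators can achieve

**Theorem 3.-** *(a) Under (L) there is a linear estimator, depending only on the design, which is completely consistent at every compact $T$ under (E1), whatever $\sigma$ and $A$ are. For Hilbert–Schmidt $T$ it also converges completely in $\|\cdot\|_2$.*

*(b) If, with Laplace errors, a linear estimator is completely consistent at every $T_\theta$, then (L) holds.*

*Proof:* (a) Take $\delta$ from the uniform version of (L). When $I_{n,m}(\delta)>0$, consider the data (10) for $u\in U_m$. Let $f\in F_m$ be a unit vector and let $\|v-f\|\le\delta/4$. Choosing $u\in U_m$ within $1/4$ of $f$, we get

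$$\langle w_u,v\rangle=\langle u,f\rangle+\langle w_u,v-f\rangle\ge\tfrac34-\tfrac14.$$

So Lemma 1 applies to these data, with $\lambda=1$ and $\delta/4$ in place of $\delta$. The operator (5) is a linear estimator, and in (6)

$$\|R\|\le8/\delta,\qquad\|\mathcal E\|_2\le(4/\delta)\sqrt{q_m}\,\max_u\|\epsilon_u\|.$$

Put $\eta_m=1/(m\sqrt{q_m})$. Once $m\ge2\sigma^2+7A$, (11) gives

$$P\{\|\mathcal E\|_2>4/(\delta m)\}\le2q_m\exp\big(-\eta_m^2I_{n,m}(\delta)/m\big).$$

The right side does not involve $\sigma$ or $A$, and it is summable in $n$ for each $m$. Make a diagonal choice $m_n\to\infty$, and set $\hat T_n=0$ for the finitely many $n$ with $I_{n,m_n}(\delta)=0$. Both conclusions follow from (6).

(b) Here $\hat T_n=T_{\hat\theta_n}$, where under $P_\theta$

$$\hat\theta_n=R_n\theta+\sum_i\xi_{in}z_{in},\qquad R_n\theta=\sum_i\langle x_{in},\theta\rangle z_{in}.$$

Consistency at $\theta=0$ shows that the random term tends to zero in probability. Hence $R_n\theta\to\theta$ for every $\theta$. By the Banach–Steinhaus theorem, $1\le K:=\sup_n\|R_n\|<\infty$.

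Put $\delta=1/(4K)$ and fix a unit vector $u$. For large $n$ we have $\langle R_nv,u\rangle\ge1/2$ whenever $\|v-u\|\le\delta$. The errors are symmetric, so $P_{rv}\{\langle\hat\theta_n,u\rangle\ge r/2\}\ge1/2$. By (7),

$$P_0\{\|\hat T_n\|\ge r/2\}\ge\tfrac14e^{-2\kappa rI_n(u,\delta)}.$$

The left side is summable for every $r\in(0,1]$, and $\delta$ depends on neither $r$ nor $u$. This gives (L). ∎

### 4.4 Errors with only two moments

For bounded designs the higher moments in (E1) can be dispensed with. We use the median-of-means idea (Nemirovsky and Yudin, 1983; see Minsker, 2015, for Banach spaces). The role of a known variance in part (b) has a precedent for the scalar mean in Devroye, Lerasle, Lugosi and Oliveira (2016).

**Theorem 4.-** *Let the design be bounded.*

*(a) Fix $\sigma>0$. Some estimator is completely consistent at every compact $T$, for all errors satisfying (E0), if and only if (S) holds.*

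*(b) A single estimator has this property for all $\sigma>0$ if and only if (L) holds.*

*Proof:* *Sufficiency.* Fix $n,m,\delta$ and $0<t\le1/(8M)$. Put $\gamma=I_{n,m}(\delta)$ and $k=\lfloor t^2\gamma\rfloor$. We construct a statistic $\tilde T$, not depending on $\sigma$, such that

$$P\{\|\tilde T-T\|>9\tau_m/\delta+16\sigma t+2/n\}\le2q_me^{-t^2\gamma/16}. \tag{14}$$

If $k=0$ the right side exceeds $1$, and we take $\tilde T=0$. Suppose $k\ge1$. For $u\in U_m$ take $a$ and $w_u$ from Lemma 3. Given a partition of $\{1,\dots,n\}$ into possibly empty groups $B_1,\dots,B_k$, put

$$w_{ul}=k\sum_{i\in B_l}a_ix_i,\qquad y_{ul}=k\sum_{i\in B_l}a_iY_i,\qquad V_l=\frac{\|w_{ul}-w_u\|^2}{M^2}+k^2\sum_{i\in B_l}a_i^2.$$

If the indices are assigned to groups independently and uniformly, each of the two terms of $V_l$ has mean at most $k|a|^2\le t^2$. So some non-random partition has $k^{-1}\sum_lV_l\le2t^2$. Fix it, and retain the groups with $V_l\le4t^2$. There are at least $k/2$ of them.

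For a retained group, $\|w_{ul}-w_u\|\le2Mt\le1/4$, so the hypotheses of Lemma 4 hold. For fixed $u$, the errors $\epsilon_{ul}=y_{ul}-Tw_{ul}$ are independent, with $E\|\epsilon_{ul}\|^2\le4\sigma^2t^2$. Each exceeds $4\sigma t$ in norm with probability at most $1/4$. Hoeffding's inequality gives

$$P\{\operatorname{med}_l\|\epsilon_{ul}\|>4\sigma t\}\le e^{-k/16}\le2e^{-t^2\gamma/16}.$$

Now (14) follows from Lemma 4.

When $\sigma$ is known, the choice $t=\min\{1/(8M),\eta/(4\sigma)\}$ turns (14) into (12). Step 2 of the proof of Theorem 2 uses only (S) and (12), so sufficiency in (a) follows.

Under (L), take $\delta$ from the uniform version and $t=1/(8Mm)$. Choose $m_n\to\infty$ diagonally so that the right side of (14) is summable. The threshold in (14) then tends to zero for every $\sigma$, which proves sufficiency in (b).

*Necessity.* In (a) this follows from the last assertion of Theorem 2.

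For (b), apply Lemma 2 with Laplace errors and $C=H$, and fix $r\le1$, $\delta$ and $n_0$. Given $u$, take $\theta$ from that lemma. Choose $v_n$ with $\|v_n-u\|\le\delta$ and $\sum_i\langle x_{in},v_n\rangle^2\le J_n(u,\delta)+1$. Put $\mu_{in}=r\langle x_{in},v_n\rangle$.

Given $c>0$, add to the Laplace errors independent terms $\zeta_{in}g$, where

$$\zeta_{in}=\begin{cases}\mu_{in}&\text{with probability }(1+c\mu_{in}^2)^{-1},\\ -1/(c\mu_{in})&\text{otherwise},\end{cases}$$

and $\zeta_{in}=0$ if $\mu_{in}=0$. These variables are centred, with variance at most $1/c$. So the new errors satisfy (E0) with $\sigma^2=2s^2+1/c$.

Let $T=T_\theta$. Conditionally on $\zeta_{in}=\mu_{in}$ for all $i$, the $n$-th row is distributed as under $P_{\theta+rv_n}$. By (8), for $n\ge n_0$,

$$P\{\|\hat T_n-T_\theta\|>r/4\}\ge\tfrac12\prod_i(1+c\mu_{in}^2)^{-1}\ge\tfrac12e^{-c(J_n(u,\delta)+1)}. \tag{15}$$

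The left side is summable, and $\delta$ depends on neither $c$ nor $u$. By (3), (L) holds. ∎

**Remark 2.-** Boundedness cannot be omitted. The design $x_{in}=(\log n)^2\varphi_i$ satisfies (L), since (2) gives $I_n(u,1/2)\ge(\log n)^2/2$ for large $n$. Given $\sigma$, choose $s$ and $c$ with $2s^2+1/c\le\sigma^2$, and take $v_n=u=\varphi_1$ in the last argument. The first inequality in (15) gives the lower bound $\frac12(1+c\log^4n)^{-1}$, which is not summable.

**Remark 3.-** The estimators of this section establish existence, and we make no computational claims for them. Two cases of complete consistency are not characterized here. One is that of unbounded designs under (E0). The other is that of nonlinear estimators under (E1) with unknown constants, where (L) is sufficient and (S) is necessary.

## 5. Some particular designs

### 5.1 Block designs and design sequences

**Corollary 1.-** *Assume (D1) and (D2), and let $k_n$ be the smallest block size.*

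*(a) If $k_n\to\infty$, then (W) holds.*

*(b) If $\sum_ne^{-ck_n}<\infty$ for all $c>0$, in particular if $k_n/\log n\to\infty$, then (L) holds.*

*If block $l$ consists of copies of $\varphi_l$ and the first block is the smallest, the hypothesis of (a) is necessary for (W), and the summability hypothesis of (b) is necessary for (S).*

*Proof:* Let $\bar x_l$ be the block averages and $\bar\Pi_n$ the projection onto their span. By Jensen's inequality and (D2),

$$\sum_i\rho(\langle x_i,v\rangle)\ge k_n\sum_l\rho(\langle\bar x_l,v\rangle)\ge k_n\,\rho\big(\sqrt{a_0}\,\|\bar\Pi_nv\|\big).$$

By (D1), $\bar\Pi_nu\to u$. Hence $I_n(u,1/2)\ge k_n\rho(\sqrt{a_0}/3)$ for large $n$, which proves (a) and (b). In the special case, $I_n(\varphi_1,\delta)\le k_n$ for every $\delta$. ∎

**Remark 4.-** In that special case take $d_n=\lfloor\sqrt{\log n}\rfloor$ and $k_n=\lceil\log n\rceil$ for large $n$. Then $k_n/(d_n\log d_n)\to\infty$, but (S) fails at $c=1$. By Theorem 2, with Laplace errors no estimator is completely consistent at all rank-one operators. So Theorem 1 of CFF, as printed in the working paper, needs an extra hypothesis. The last step of its proof uses $\sum_nd_ne^{-ck_n/d_n}<\infty$ for all $c>0$. This does follow from their assumptions when the blocks are equal, and it implies the hypothesis of Corollary 1(b).

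For a single sequence of inputs, (W) reduces to a divergence condition of the kind found in Wu (1980) and Li (1984).

**Corollary 2.-** *Let $x_{in}=x_i$ and $e_{in}=e_i$. Then (W) holds if and only if $\sum_i\langle x_i,v\rangle^2=\infty$ for every $v\ne0$. In that case some linear estimator converges almost surely in operator norm, for every compact $T$, under (E0).*

*Proof:* Clearly (W) implies the divergence. If (W) fails, the non-decreasing sequence $I_n(u,1/2)$ is bounded for some $u$. Take $v_n$ with $\|v_n-u\|\le1/2$ and $\sum_{i\le n}\rho(\langle x_i,v_n\rangle)$ bounded. A weak subsequential limit $v$ is non-zero, and Fatou's lemma gives $\sum_i\rho(\langle x_i,v\rangle)<\infty$. Hence $\sum_i\langle x_i,v\rangle^2<\infty$.

Under (W), choose increasing $n_k$ with $m_{n_k}\ge k^2$ in Theorem 1, and use $\hat T_{n_k}$ for $n_k\le n<n_{k+1}$. The random terms in (6) satisfy $\sum_kE\|\mathcal E_{n_k}\|_2^2<\infty$, so they tend to zero almost surely. The non-random terms also tend to zero. ∎

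### 5.2 Two examples

Both designs below are bounded, and their rows are completed with zeros.

**Example 1.-** *Information in every direction is not enough.* Let $0<\alpha_j\le1$ and $d=\lfloor\sqrt n\rfloor$. Let row $n$ contain $d$ copies of $\alpha_j\varphi_j+\varphi_{n+j}$ for each $j\le d$. Then $\sum_i\langle x_{in},v\rangle^2\to\infty$ for every $v\ne0$. Moreover, the $j$-th mean response divided by $\alpha_j$ estimates $T\varphi_j$ consistently.

However, $\varphi_j-\alpha_j\varphi_{n+j}$ is orthogonal to row $n$ when $j\le d$. If $\inf_j\alpha_j=0$, it follows that (W) fails, and no estimator is weakly consistent at all compact operators.

If $\alpha=\inf_j\alpha_j>0$, let $\|v-u\|\le\alpha/8$ and take $n$ so large that $\|u-\Pi_du\|\le\alpha/8$. Then

$$\Big(\sum_{j\le d}\langle\alpha_j\varphi_j+\varphi_{n+j},v\rangle^2\Big)^{1/2}\ge\alpha\|\Pi_dv\|-\|v-\Pi_dv\|\ge\alpha/2. \tag{16}$$

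So $J_n(u,\alpha/8)\ge d\alpha^2/4$, and (L) holds by (3).

Even then, an estimator that vanishes on the orthogonal complement of row $n$ annihilates $\varphi_1-\alpha_1\varphi_{n+1}$. It is therefore inconsistent whenever $T\varphi_1\neq0$. This applies to the interpolation estimator of CFF and to the ordinary ridge and principal components estimators.

**Example 2.-** *Condition (S) does not imply (L).* For $n\ge2$ let $h=\lceil\log n\rceil$ and $d=\lfloor(n/h)^{1/5}\rfloor$. For all $j,l\le d$, let row $n$ contain $l^3h$ copies of

$$\varphi_j/l+\varphi_{n+(j-1)d+l}.$$

This uses at most $d^5h\le n$ points. Applying the computation (16) to the points with a fixed $l$ gives $J_n(u,1/(8l))\ge lh/4$ for large $n$. Since $l$ is arbitrary, (S) holds by (3).

Now let $\delta$ be given. Take an integer $l_0\ge\delta^{-2}$ and

$$v=\varphi_1-\sum_{l_0<l\le d}\varphi_{n+l}/l.$$

Then $\|v-\varphi_1\|\le\delta$, and $v$ is orthogonal to all design points except those with $j=1$ and $l\le l_0$. Thus $I_n(\varphi_1,\delta)\le l_0^2h$, and the series in (L) diverges for $c=l_0^{-2}$.

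By Theorems 3 and 4, this design admits a completely consistent estimator under (E0) for each known $\sigma$. No linear estimator has that property, and no single estimator has it for all $\sigma$.
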